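\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Assigning All Nearby Stationary Distributions\\ with One Sparse Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the target stationary distribution problem, one modifies entries of an irreducible $n\times n$ stochastic matrix $G$, with $m$ non-zero entries, in order to move its stationary distribution from $\mub$ to $\hat\mub$. Gillis and Van Dooren showed that modifying the support of $G+I$ always suffices, and asked for sparser feasible supports. We determine, in the worst case and up to $O(n)$ entries, how far this support can be reduced when the ratios $\hat\mu_i/\mu_i$ are within a factor $\kappa>1$ of each other. Let $\epsilon=1-1/\kappa$. We first prove that there is a single set of at most $\epsilon m+O(n)$ entries, inside the support of $G+I$, with which every such target is reached exactly. We then show that the term $\epsilon m$ is needed for the simple random walk on every connected simple graph, and that for some matrices $\epsilon m+n/3$ entries are needed even for one target known in advance. If probability may only be moved to the diagonal, as in the Metropolis--Hastings algorithm, a set serving all these targets can require $\epsilon m+\frac{1-\epsilon}{3}\sqrt{\epsilon mn}$ entries. The bound $\epsilon m+O(n)$ is an existence result, proved with weighted volumes of convex bodies; in polynomial time we obtain $\epsilon m+O(\sqrt{\epsilon mn}+n)$.
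\end{abstract}

\section{Introduction}\label{sec:intro}

Let $G\in\RR^{n\times n}_+$, $n\ge2$, be the transition matrix of an irreducible Markov chain, and let $\mub>0$ be its stationary distribution. We call the $m=\nnz(G)$ positions of its non-zero entries the links of the chain. When $G$ models traffic on a network, $\mub$ describes the load on the nodes, and an operator may wish to replace it by another positive distribution $\hat\mub$. The perturbations that achieve this form the set
\[
\mathcal D(\hat\mub)=\big\{\Delta\in\RR^{n\times n}\ \big|\ G+\Delta\ge0,\ \ \Delta\1=\0,\ \ \hat\mub^\top(G+\Delta)=\hat\mub^\top\big\}.
\]
Finding a small element of $\mathcal D(\hat\mub)$ is the target stationary distribution problem (TSDP) of Berkhout, Heidergott and Van Dooren~\cite{BHV}.

A set $\Omega$ of index pairs is \emph{feasible} for $\hat\mub$ if it contains the support of some $\Delta\in\mathcal D(\hat\mub)$. Gillis and Van Dooren~\cite{GV} proved that $\supp(G+I)$ is feasible for every target, by means of the perturbation
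\begin{equation}\label{eq:closed}
\Delta=\diag\Big(1-\frac1{f_1},\dots,1-\frac1{f_n}\Big)(I-G),
\qquad
f_i=\frac{\hat\mu_i/\mu_i}{\min_j\hat\mu_j/\mu_j}.
\end{equation}
They also showed that some minimizer of the component-wise $\ell_1$ norm has at most $m+2n$ non-zero entries. Their column-generation algorithm starts from $\supp(G+I)$, which is costly when $G$ is dense. For this reason they asked for sparse feasible sets, and conjectured that such sets generically have at least $2n$ elements.

A useful feature of $\supp(G+I)$ is that it does not depend on the target. This matters when control devices must be installed on the links before the targets are known. In this paper, we ask how much of this set can be discarded while keeping that feature. Nothing can be discarded if all targets are allowed (Remark~\ref{rem:all}), so we fix
\[
\kappa>1,\qquad \epsilon=1-1/\kappa,
\]
and introduce two notions:
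\begin{itemize}
\item $\T_\kappa$ is the set of positive distributions $\hat\mub$ such that $\max_i\hat\mu_i/\mu_i\le\kappa\min_i\hat\mu_i/\mu_i$. It is a neighborhood of $\mub$, described by $r^*/r_*\le\kappa$ in the notation of~\cite{GV}.
\item A set $\Omega$ is \emph{$\kappa$-universal} if it is feasible for every $\hat\mub\in\T_\kappa$.
\end{itemize}
For $\hat\mub\in\T_\kappa$, the perturbation~\eqref{eq:closed} satisfies $|\Delta|\le\epsilon|I-G|$: it changes each link between distinct nodes by at most a fraction $\epsilon$. We will see that one may instead change a fixed fraction $\epsilon$ of the links, plus $O(n)$ entries.

Earlier work takes the support as given. The stationary distributions compatible with a zero pattern are studied in~\cite{Brualdi,BK}, and nearest reversible chains with a prescribed pattern in~\cite{CDGM}. We know of no previous bound on universal sets other than $|\supp(G+I)|$. The closest general tools come from sparsification. Spectral subset selection~\cite{AB,XX,KO}, which builds on~\cite{BSS}, yields universal sets of size $\epsilon m+O(\sqrt{\epsilon mn}+n)$, as we explain in section~\ref{sec:spectral}. Reis and Rothvoss~\cite{RR} recently showed that a zonotope in dimension $n$ is approximated by $k$ of its segments, reweighted, with relative error $O(\sqrt{n/k})$. We borrow their idea of following the volume of a convex body under Minkowski subtraction of segments. The bound we aim at, however, allows no reweighting and corresponds to a relative error $O(n/k)$. It is reached by exploiting the fact that nonnegativity restricts a perturbation on one side only.

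\paragraph{Contribution and outline of the paper}
In section~\ref{sec:first}, we show that $\lfloor\epsilon m\rfloor+2n-2$ entries suffice for one given target in $\T_\kappa$, so that the conjectured bound $2n$ fails near $\mub$ for every $G$. We then reduce universality to a property of a family of vectors. Section~\ref{sec:main} contains our main result, Theorem~\ref{th:main}: for every $G$ and $\kappa$, there exists a $\kappa$-universal set $\Omega\subseteq\supp(G+I)$ with
\[
|\Omega|\le\epsilon m+732\,n .
\]
In section~\ref{sec:lower}, we prove three lower bounds. The first is $\epsilon m$, for the simple random walk on any connected simple graph. The second is $\epsilon m+n/3$, for a single target and for matrices with $m$ ranging from order $n$ to order $n^2$; hence only the constant $732$ can be improved in the worst case. The third shows that the additive term $O(n)$ is out of reach of perturbations that only move probability to the diagonal, such as~\eqref{eq:closed} and the Metropolis--Hastings perturbation~\cite{BD}.

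\paragraph{Notation}
Vectors are in boldface, $\e_i$ is the $i$th unit vector, $\1$ is the all-one vector, and $(\x;\y)$ stacks two vectors. The symbol $\circ$ denotes the entrywise product. Inequalities between matrices are entrywise, except for the semidefinite order $\succeq$. Sums of sets are Minkowski sums. Throughout, $G$ is irreducible and stochastic, and $n,m,\mub,\kappa,\epsilon$ are as above.

\section{Feasible supports for targets in $\T_\kappa$}\label{sec:first}

We begin with a single target (section~\ref{sec:single}). We then give a sufficient condition for universality (section~\ref{sec:absorb}), and derive what subset selection implies for it (section~\ref{sec:spectral}).

\subsection{A target known in advance}\label{sec:single}

When the support may depend on $\hat\mub$, it is enough to round~\eqref{eq:closed} to a vertex of a flow polytope.

\begin{theorem}\label{th:single}
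For every $\hat\mub\in\T_\kappa$, there is $\Delta\in\mathcal D(\hat\mub)$, supported in $\supp(G+I)$, with $\nnz(\Delta)\le\lfloor\epsilon m\rfloor+2n-2$. If $\epsilon m<1$, then $G+\Delta$ is irreducible.
\end{theorem}
\begin{proof}
Attach a variable $x_{i,j}\in[0,1]$ to each link with $i\ne j$. Set $\Delta_{i,j}=-x_{i,j}G_{i,j}$ on these links, choose the diagonal so that $\Delta\1=\0$, and let the other entries be zero. Then $\Delta\in\mathcal D(\hat\mub)$ if and only if the flow $\hat\mu_iG_{i,j}x_{i,j}$ has net outflow $(\hat\mub^\top(I-G))_i$ at each node $i$. These equations have rank at most $n-1$, and by~\eqref{eq:closed} they have the solution $x_{i,j}=1-1/f_i\le\epsilon$.

Take a vertex of the feasible polytope that minimizes $\sum x_{i,j}$. The minimum is at most $\epsilon m$, so at most $\lfloor\epsilon m\rfloor$ variables equal $1$. At most $n-1$ variables lie in $(0,1)$. The flow contains no directed cycle, since reducing it along a cycle would lower the objective. Hence some row of $\Delta$ is zero, and at most $n-1$ diagonal entries are non-zero. If $\epsilon m<1$, no variable equals $1$, so no link is deleted.
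\end{proof}

In particular, for every $G$, all targets in a neighborhood of $\mub$ are reached with at most $2n-2$ entries. The conjecture of~\cite{GV}, read as a statement about almost all instances, is therefore false.

\subsection{Universal sets and absorbing sets}\label{sec:absorb}

\begin{remark}\label{rem:all}
A set that is feasible for all positive targets contains $\supp(G+I)$. Indeed, $\hat G=G+\Delta$ satisfies $\hat\mu_i\hat G_{i,j}\le\hat\mu_j$. As $\hat\mub\to\e_i$, the $i$th row of $\Delta$ must therefore tend to that of $I-G$, and $\supp(I-G)=\supp(G+I)$ by irreducibility.
\end{remark}

The situation is different when $\kappa$ is finite.

\begin{example}\label{ex:uniform}
Let $G=\1\1^\top/n$ and $\epsilon=k/n$ for an integer $1\le k<n$. For $\hat\mub\in\T_\kappa$, the number $\beta=\sum_{i>k}\hat\mu_i$ is at most $(n-k)\kappa\min_j\hat\mu_j=n\min_j\hat\mu_j$. Replacing each of the first $k$ rows of $G$ by the probability vector $(\hat\mub-\beta\1/n)^\top/(1-\beta)$ makes $\hat\mub$ stationary. These rows form a $\kappa$-universal set with exactly $\epsilon m$ elements.
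\end{example}

Let $(\vb_e)_{e\in E}$ be a finite family of vectors. We say that $H\subseteq E$ is \emph{$\kappa$-absorbing} in $E$ if, for all numbers $t_e\in[0,\kappa-1]$, $e\in E\setminus H$, there are real numbers $s_e\le1$, $e\in H$, such that
\begin{equation}\label{eq:absorb}
\sum_{e\in E\setminus H}t_e\vb_e=\sum_{e\in H}s_e\vb_e .
\end{equation}
No lower bound is imposed on $s_e$. The family associated with $G$ is
\begin{equation}\label{eq:family}
Q=\diag(\mub)G,\qquad \vb_{(i,j)}=Q_{i,j}\,(\e_i;\e_j)\in\RR^{2n},\qquad (i,j)\in\supp(G).
\end{equation}
For this family, \eqref{eq:absorb} says that two matrices have the same row sums and the same column sums.

\begin{lemma}\label{lem:reduction}
Let $\kappa'\ge\kappa$, and let $H$ be $\kappa'$-absorbing in the family~\eqref{eq:family}. Then $H\cup\supp(I)$ is $\kappa$-universal. If $\kappa'>\kappa$, the perturbations can be chosen so that no link of $G$ is deleted.
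\end{lemma}
\begin{proof}
Let $\hat\mub\in\T_\kappa$, let $\f\in[1,\kappa]^n$ be as in~\eqref{eq:closed}, and let $\theta=(\kappa-1)/(\kappa'-1)\le1$. Apply~\eqref{eq:absorb} with $t_{(i,j)}=(f_i-1)/\theta\in[0,\kappa'-1]$, and define
\[
M_{i,j}=\begin{cases}(1-\theta s_{(i,j)})\,Q_{i,j}&\text{for }(i,j)\in H,\\ f_i\,Q_{i,j}&\text{otherwise.}\end{cases}
\]
Then $M\ge(1-\theta)Q\ge0$, and $M$ has the same row and column sums as $Q$, namely $\mub$. The row and column sums of $\hat Q=M+\diag(\f\circ\mub-\mub)\ge0$ are thus both given by $\f\circ\mub$, which is proportional to $\hat\mub$. Hence $\hat G=\diag(\f\circ\mub)^{-1}\hat Q$ is stochastic and $\hat\mub^\top\hat G=\hat\mub^\top$. It agrees with $G$ outside $H\cup\supp(I)$. If $\theta<1$, it is positive on $\supp(G)$.
\end{proof}

Absorbing sets can be composed, which will let us assume $\kappa\le2$.

\begin{lemma}\label{lem:compose}
If $H_1$ is $\kappa_1$-absorbing in $E$ and $H_2$ is $\kappa_2$-absorbing in $E\setminus H_1$, then $H_1\cup H_2$ is $\kappa_1\kappa_2$-absorbing in $E$.
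\end{lemma}
\begin{proof}
Let $T=E\setminus(H_1\cup H_2)$ and $t_e\in[0,\kappa_1\kappa_2-1]$ for $e\in T$. Write $t_e=t'_e+\kappa_1t''_e$ with $t'_e\in[0,\kappa_1-1]$ and $t''_e\in[0,\kappa_2-1]$. The property of $H_2$ gives $\sum_T\kappa_1t''_e\vb_e=\sum_{H_2}s_e\vb_e$ with $s_e\le\kappa_1$. For $e\in H_2$, put $t'_e=\max(s_e-1,0)\in[0,\kappa_1-1]$. Then
\[
\sum_{e\in T}t_e\vb_e=\sum_{e\in H_2}\min(s_e,1)\vb_e+\sum_{e\in E\setminus H_1}t'_e\vb_e ,
\]
and the last sum is absorbed by $H_1$.
\end{proof}

\subsection{What does subset selection give?}\label{sec:spectral}

We use the following result of Kozyrev and Osinsky~\cite[Equation~(3)]{KO}. Let $X\in\RR^{r\times m}$ satisfy $XX^\top=I$, and let $r\le k<m$. A deterministic algorithm finds, in $O(mkr^2)$ operations, a set $H$ of $k$ columns such that $X_HX_H^\top\succeq\frac1m(\sqrt k-\sqrt{r-1})^2I$. Sections~\ref{sec:main} and~\ref{sec:lower} do not depend on this result.

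\begin{theorem}\label{th:spectral}
A $\kappa$-universal set $\Omega\subseteq\supp(G+I)$ with $|\Omega|\le\epsilon m+\sqrt{8\epsilon mn}+3n+1$ can be computed in a polynomial number of operations.
\end{theorem}
\begin{proof}
Let $E=\supp(G)$ and $k=\lceil(\sqrt{\epsilon m}+\sqrt{2n})^2\rceil$. By Lemma~\ref{lem:reduction}, it suffices to find a $\kappa$-absorbing set $H$ with $|H|\le k$. If $k\ge m$, take $H=E$.

Otherwise, view $E$ as a bipartite graph between the rows and the columns, with edge weights $Q_{i,j}$. Its Laplacian $\mathcal L_E$ is the sum of the outer products of the vectors $\sqrt{Q_{i,j}}(\e_i;-\e_j)$, and has rank $r<2n$. Multiply these vectors by $\mathcal L_E^{-1/2}$ on the range of $\mathcal L_E$ and apply the result above. We obtain $k$ edges $H$ with $\mathcal L_H\succeq\epsilon\mathcal L_E$. In every cut, the weight of $H$ is then at least $\epsilon/(1-\epsilon)=\kappa-1$ times the weight of $E\setminus H$.

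Now send a flow $t_eQ_e\le(\kappa-1)Q_e$ from row to column along each $e\in E\setminus H$. The net amount crossing any cut is at most the weight of $H$ in that cut. By the max-flow min-cut theorem, the same supplies and demands can be routed in the undirected graph $H$ with capacities $Q_e$. This is~\eqref{eq:absorb} with $|s_e|\le1$.
\end{proof}

This proof asks for more than is needed. For instance, the set of Example~\ref{ex:uniform} misses some cuts of the bipartite graph altogether.

\section{Universal supports with $\epsilon m+O(n)$ entries}\label{sec:main}

In this section, we remove the square root from Theorem~\ref{th:spectral}. After an inequality on weighted volumes (section~\ref{sec:chords}), we construct absorbing sets for vectors lying in an affine hyperplane (section~\ref{sec:geom}), and then return to stochastic matrices (section~\ref{sec:back}).

\subsection{Adding and subtracting a segment}\label{sec:chords}

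Let $V$ be a real vector space of dimension $d$, with a fixed Lebesgue measure and a non-zero linear functional $\pi$. Define
\[
\nu(K)=\int_K\exp(-\pi(\x)/10)\,d\x,\qquad \varphi(\ell)=10\big(1-\exp(-\ell/10)\big).
\]
A \emph{body} is a compact convex set $K\subset V$ with $\nu(K)>0$. Given $\ab\in V$ with $\pi(\ab)=1$, and $\ell\ge0$, we consider the compact convex sets
\[
K[\ell]=K+[0,\ell]\ab,\qquad K[-\ell]=\{\x\mid\x+[0,\ell]\ab\subseteq K\}.
\]
The next lemma is a weighted form of the chord computation in~\cite[Lemma~15]{RR}.

\begin{lemma}\label{lem:chord}
For every body $K$ and every $\ab$ with $\pi(\ab)=1$, there is $\lambda>0$ such that
\[
\nu(K[\ell])\ge\Big(1+\frac{\varphi(\ell)}{\lambda}\Big)\nu(K)\qquad\text{for all }\ell\in\RR .
\]
\end{lemma}
\begin{proof}
Write $\x=\y+t\ab$ with $\y\in\ker\pi$ and $t=\pi(\x)$, and normalize $d\y$ so that $d\x=d\y\,dt$. For $\y$ in the projection $P$ of $K$, the set $\{t\mid\y+t\ab\in K\}$ is an interval $[\alpha(\y),\omega(\y)]$. The corresponding set for $K[\ell]$ is $[\alpha(\y),\omega(\y)+\ell]$. If the latter is empty, the oriented inner integral below is negative. Therefore
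\[
\nu(K[\ell])\ge\int_P\int_{\alpha(\y)}^{\omega(\y)+\ell}\exp(-t/10)\,dt\,d\y=\nu(K)+\varphi(\ell)\int_P\exp(-\omega(\y)/10)\,d\y .
\]
The last integral is positive and finite, and we write it as $\nu(K)/\lambda$.
\end{proof}

We apply this to two bodies at once. Either one of them can be enlarged and the other reduced with no loss in the product of their measures, or enlarging both yields a definite gain.

\begin{lemma}\label{lem:three}
Let $K,L$ be bodies, let $\pi(\ab)=1$, and let $0<\sigma\le1$. At least one of the following holds:
\begin{align}
\nu(K[2])\;\nu(L[-2])&\ge\nu(K)\,\nu(L),\tag{S}\\
\nu(K[-\sigma])\;\nu(L[2\sigma])&\ge\nu(K)\,\nu(L),\tag{N}\\
\nu(K[2/3])\;\nu(L[2/3])&\ge\exp(1/10)\,\nu(K)\,\nu(L).\tag{R}
\end{align}
\end{lemma}
\begin{proof}
Let $\lambda$ and $\lambda'$ be given by Lemma~\ref{lem:chord} for $K$ and $L$. For positive numbers $p,q,u,u'$,
\begin{equation}\label{eq:elem}
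(1+p/u)(1-q/u')\ge1\quad\Longleftrightarrow\quad u'\ge q+(q/p)\,u .
\end{equation}
Take first $p=\varphi(2)$ and $q=-\varphi(-2)$. Then $q<2.25$ and $q/p=\exp(1/5)<1.25$. If (S) fails, Lemma~\ref{lem:chord} and~\eqref{eq:elem} give
\[
\lambda'<2.25+1.25\,\lambda .
\]
Take next $p=\varphi(2\sigma)$ and $q=-\varphi(-\sigma)$, and let $z=\exp(\sigma/10)<1.11$. Then $q=10(z-1)<1.1$ and $q/p=z^2/(z+1)<0.6$. If (N) fails, we get in the same way
\[
\lambda<1.1+0.6\,\lambda' .
\]
If both fail, then $\lambda<2.45+0.75\lambda$, so $\lambda<10$ and $\lambda'<15$. Since $\varphi(2/3)>0.64$ and
\[
(1+0.64/10)(1+0.64/15)>1.109>\exp(1/10),
\]
Lemma~\ref{lem:chord} gives (R).
\end{proof}

\subsection{Absorbing sets for vectors in a hyperplane}\label{sec:geom}

When all vectors satisfy $\pi(\ab_e)=1$, applying $\pi$ to~\eqref{eq:absorb} shows that a $\kappa$-absorbing set has at least $\epsilon|E|$ elements. The following theorem attains this value up to an additive term.

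\begin{theorem}\label{th:geom}
Let $(\ab_e)_{e\in E}$ be a finite family that spans $V$, with $\pi(\ab_e)=1$ for all $e$. Assume that the cone $\mathcal C$ it generates is a union of $\Lambda$ cones, each generated by $d$ linearly independent vectors of the family. For $1<\kappa\le2$, there is a $\kappa$-absorbing set $H\subseteq E$ with
\[
|H|\le\epsilon|E|+127\,d+40\ln\Lambda .
\]
\end{theorem}
\begin{proof}
Let $\sigma=\kappa-1\in(0,1]$, so that $\epsilon=\sigma/(1+\sigma)$. For $A\subseteq E$, let
\[
Z_A=\sum_{e\in A}[0,1]\ab_e,\qquad Z_A^\pm=Z_A-Z_A=\sum_{e\in A}[-1,1]\ab_e ,
\]
where an empty sum is $\{\0\}$.

\medskip\noindent\emph{Step 1: partition of $E$.}
Choose $B\subseteq E$ with $|B|=d$ such that the volume $D$ of $Z_B$ is maximal. We maintain disjoint sets $S,N,R\subseteq E$ and bodies $K,L$ such that
\begin{align}
K+\sigma Z_N&\subseteq2Z_S+\tfrac23Z_R,\label{eq:K}\\
L+2Z_S&\subseteq2\sigma Z_N+\tfrac23Z_R.\label{eq:L}
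\end{align}
Initially $S=N=\emptyset$, $R=B$ and $K=L=\frac23Z_B$, so that $\nu(K)=\nu(L)=D\varphi(2/3)^d$. For each $e\in E\setminus B$ in turn, apply Lemma~\ref{lem:three} with $\ab=\ab_e$ and pick an inequality that holds. Put $e$ in the set $S$, $N$ or $R$ that bears its name, and replace $K$ and $L$ by the two sets on its left-hand side. These sets have positive measure, so they are bodies. The inclusions~\eqref{eq:K} and~\eqref{eq:L} are preserved because $X[\ell]=X+[0,\ell]\ab_e$ and $X[-\ell]+[0,\ell]\ab_e\subseteq X$ for any body $X$ and $\ell\ge0$. At the end, $S,N,R$ partition $E$ and
\begin{equation}\label{eq:lowvol}
\nu(K)\,\nu(L)\ge D^2\,0.64^{2d}\exp\big((|R|-d)/10\big).
\end{equation}

\medskip\noindent\emph{Step 2: $R$ is small, and $\pi$ is small at some point of $K$.}
Let $\x^*$ minimize $\pi$ over $K$. By~\eqref{eq:K} and~\eqref{eq:L}, both bodies lie in $\mathcal C$, and in particular $\pi(\x^*)\ge0$. Integrating over each of the $\Lambda$ cones in the coordinates of its generators gives
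\[
\int_{\mathcal C}\exp(-\pi(\x)/\gamma)\,d\x\le\Lambda D\gamma^d\qquad\text{for }\gamma>0 .
\]
Thus $\nu(L)\le\Lambda D\,10^d$. On $K$ we have $\pi(\x)/10\ge\pi(\x)/20+\pi(\x^*)/20$, so $\nu(K)\le\Lambda D\,20^d\exp(-\pi(\x^*)/20)$. Comparing with~\eqref{eq:lowvol}, and using $\ln(200/0.64^2)<6.2$, we obtain
\begin{equation}\label{eq:budget}
2|R|+\pi(\x^*)\le126\,d+40\ln\Lambda .
\end{equation}

\medskip\noindent\emph{Step 3: choice of $H$.}
Taking differences of two points in~\eqref{eq:L}, with the same point of $L$, yields
\begin{equation}\label{eq:sym}
Z_S^\pm\subseteq\sigma Z_N^\pm+\tfrac13Z_R^\pm .
\end{equation}
By~\eqref{eq:K}, $\x^*=\sum_{S\cup R}w_e\ab_e$ with $w_e\in[0,2]$ on $S$ and $w_e\in[0,\frac23]$ on $R$. The vector $\sum_S(w_e-1)\ab_e$ lies in $Z_S^\pm$. Rewriting it with~\eqref{eq:sym} gives
\begin{equation}\label{eq:c}
\x^*=\sum_{e\in E}c_e\ab_e,\qquad c_e=1\text{ on }S,\quad c_e\in[-\sigma,1]\text{ on }N,\quad c_e\in[-\tfrac13,1]\text{ on }R,
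\end{equation}
where we used $\sigma\le1$. Keep the coefficients on $S\cup R$ fixed. The coefficients on $N$ that satisfy~\eqref{eq:c} form a non-empty polytope, and we take a vertex of it. Then at most $d$ of them lie strictly between $-\sigma$ and $1$. Define
\[
H=S\cup R\cup\{e\in N\mid c_e>-\sigma\}.
\]

\medskip\noindent\emph{Step 4: $H$ is absorbing.}
Let $t_e\in[0,\sigma]$ for $e\in E\setminus H$. Since $E\setminus H\subseteq N$, the inclusion~\eqref{eq:K} provides numbers $u_e\ge0$ such that
\[
\x^*+\sum_{e\in E\setminus H}(\sigma-t_e)\ab_e=\sum_{e\in H}u_e\ab_e .
\]
Substitute~\eqref{eq:c} and recall that $c_e=-\sigma$ outside $H$. We get $\sum_{E\setminus H}t_e\ab_e=\sum_H(c_e-u_e)\ab_e$, and $c_e-u_e\le1$ as required.

\medskip\noindent\emph{Step 5: size of $H$.}
Let $F=\{e\in S\cup N\mid c_e=1\}$, so that $|H|\le|F|+|R|+d$. Applying $\pi$ to~\eqref{eq:c} gives
\[
\pi(\x^*)+\sigma|E|=\sum_{e\in E}(c_e+\sigma)\ge(1+\sigma)|F|-\tfrac13|R| .
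\]
Hence $|H|\le\epsilon|E|+\pi(\x^*)+\frac43|R|+d$, and~\eqref{eq:budget} concludes the proof.
\end{proof}

\subsection{Application to stochastic matrices}\label{sec:back}

We place the vectors~\eqref{eq:family} in a hyperplane by adding a coordinate equal to $1$. It turns out that $\ln\Lambda=O(n)$, whatever the number and the magnitudes of the entries of $Q$.

\begin{lemma}\label{lem:cones}
Let $\emptyset\ne E\subseteq\supp(G)$. Let $\ab_e=(1;\vb_e)$ for $e\in E$, with $\vb_e$ as in~\eqref{eq:family}, and let $\ab_0=(1;\0)$. These vectors span a space of dimension $d\le2n$. Their cone is a union of at most $16^{n-1}$ cones, each generated by $d$ linearly independent vectors among them.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cones}.
\end{proof}

\begin{theorem}\label{th:main}
Let $G$ be an irreducible $n\times n$ stochastic matrix with $m$ non-zero entries, let $\kappa>1$, and let $\epsilon=1-1/\kappa$. There is a set $\Omega\subseteq\supp(G+I)$ with
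\[
|\Omega|\le\epsilon m+732\,n
\]
such that, for every $\hat\mub\in\T_\kappa$, some $\Delta\in\mathcal D(\hat\mub)$ is supported in $\Omega$ and deletes no link of $G$. In particular, $G+\Delta$ is irreducible and $\hat\mub$ is its unique stationary distribution.
\end{theorem}
\begin{proof}
Let $E\subseteq\supp(G)$ and $1<\rho\le2$. We claim that $(\vb_e)_{e\in E}$ has a $\rho$-absorbing set $H$ with
\begin{equation}\label{eq:round}
|E\setminus H|\ge|E|/\rho-365\,n .
\end{equation}
This is trivial if $E$ is empty. Otherwise, apply Theorem~\ref{th:geom} to the family of Lemma~\ref{lem:cones}, with $\pi$ the first coordinate. Since $40\ln16<111$, we obtain a $\rho$-absorbing set of size at most
\[
(1-1/\rho)(|E|+1)+254n+111(n-1)\le(1-1/\rho)|E|+365n .
\]
Dropping the first coordinate and the index $0$ preserves~\eqref{eq:absorb}, which proves the claim.

Choose $\kappa'>\kappa$ with $m/\kappa'\ge m/\kappa-1$, and write $\kappa'=\rho\,2^j$ with $1<\rho\le2$ and an integer $j\ge0$. Apply the claim to $\supp(G)$ with parameter $\rho$, and then $j$ times with parameter $2$, each time to the links not yet selected. By Lemma~\ref{lem:compose}, the union $H$ of the selected sets is $\kappa'$-absorbing. By~\eqref{eq:round}, the number of links outside $H$ is at least
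\[
\frac m{\kappa'}-365\,n\Big(1+\frac12+\dots+\frac1{2^j}\Big)\ge\frac m\kappa-1-730\,n .
\]
Thus $\Omega=H\cup\supp(I)$ has at most $\epsilon m+731n+1$ elements, and Lemma~\ref{lem:reduction} applies.
\end{proof}

\section{How small can $\Omega$ be?}\label{sec:lower}

We now prove that Theorem~\ref{th:main} is sharp, and that it cannot be obtained by adding self-loops alone. In this section $\Omega$ is arbitrary: it need not be contained in $\supp(G+I)$. We also do not require $G+\Delta$ to be irreducible.

\subsection{Simple random walks}

\begin{theorem}\label{th:walk}
Let $G$ be the transition matrix of the simple random walk on a connected simple undirected graph, and let $\kappa>1$. The smallest $\kappa$-universal set has between $\epsilon m$ and $\epsilon m+732n$ elements.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{th:main}. Let $d_i$ be the degree of node $i$, so that $\mu_i=d_i/m$, and let $\Omega$ be $\kappa$-universal. Fix $j$, and consider the target with $\hat\mu_j=cd_j$ and $\hat\mu_i=c\kappa d_i$ for $i\ne j$, where $c$ is a normalizing constant. Each link $(i,j)\notin\Omega$ contributes $\hat\mu_iG_{i,j}=c\kappa$ to the sum $\sum_i\hat\mu_i(G+\Delta)_{i,j}=cd_j$. There are thus at most $d_j/\kappa$ such links, and $\Omega$ contains at least $\epsilon d_j$ entries of column $j$. Summing over $j$ gives the result.
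\end{proof}

\subsection{Knowing the target does not help in the worst case}

Let $1\le k\le q\le h$ be integers with $q\ge2$. Let $C$ be the $h\times h$ cyclic shift, and let $A_k=I+C+\dots+C^{k-1}$. Define
\[
G^{(k,q)}=\left[\begin{array}{ccc}0&A_k/k&0\\0&0&A_q/q\\I&0&0\end{array}\right],\qquad n=3h,\qquad m=h(k+q+1).
\]
This matrix is irreducible because $A_kA_q\ge I+C$. It is doubly stochastic, so $\mub=\1/n$. We denote its three blocks of nodes by $V_1,V_2,V_3$.

\begin{theorem}\label{th:onetarget}
Let $G=G^{(1,q)}$ and $\kappa>1$. There is a non-empty subset of $\T_\kappa$, open in the probability simplex, such that for each target $\hat\mub$ in it, every $\Delta\in\mathcal D(\hat\mub)$ satisfies $\nnz(\Delta)\ge\epsilon m+n/3$.
\end{theorem}
\begin{proof}
Choose $\eta>0$ so small that $1+2\eta<\kappa-\eta$ and $q(1+2\eta)/(\kappa-\eta)<\lfloor q/\kappa\rfloor+1$. Consider the targets proportional to vectors $\f$ whose entries lie in $(1,1+\eta)$ on $V_1$, in $(\kappa-\eta,\kappa)$ on $V_2$, and in $(1+\eta,1+2\eta)$ on $V_3$. They form an open subset of $\T_\kappa$. For $\Delta\in\mathcal D(\hat\mub)$, we have $\sum_if_i(G+\Delta)_{i,j}=f_j$ for all $j$.

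Let $j\in V_3$. Each of the $q$ links into $j$ that is not decreased contributes more than $(\kappa-\eta)/q$ to this sum, so there are at most $\lfloor q/\kappa\rfloor$ of them. Hence $\Delta$ has at least $\epsilon qh$ negative entries in the rows $V_2$. They occupy at least $\epsilon h$ rows, and each such row also has a positive entry.

Let $i\in V_3$. Its only link $(i,j)$ has $G_{i,j}=1$ and $f_i>f_j$, so it must be decreased. Row $i$ of $\Delta$ therefore has at least two non-zero entries. Altogether,
\[
\nnz(\Delta)\ge\epsilon qh+\epsilon h+2h=\epsilon m+(2-\epsilon)h\ge\epsilon m+n/3 .\qedhere
\]
\end{proof}

For these values of $n$ and $m$, and every $\kappa>1$, the worst-case size of a smallest feasible set is thus $\epsilon m+\Theta(n)$, whether the set is chosen before or after the target in $\T_\kappa$.

\subsection{Perturbations that only add self-loops}

We call $\Delta$ \emph{lazy} if $\Delta_{i,j}\le0$ for all $i\ne j$. The perturbation~\eqref{eq:closed} and the Metropolis--Hastings perturbation are lazy. So is that of Theorem~\ref{th:single}, so laziness is compatible with $\epsilon m+O(n)$ entries for a single target. This is no longer true for universal sets.

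\begin{theorem}\label{th:lazy}
Let $\kappa>1$, let $q,h$ be integers with $1/\epsilon\le q\le h$, and let $G=G^{(k,q)}$ with $k=\lfloor\sqrt{\epsilon q}\rfloor$. If every $\hat\mub\in\T_\kappa$ admits a lazy $\Delta\in\mathcal D(\hat\mub)$ supported in $\Omega$, then
\[
|\Omega|\ge\epsilon m+\frac{1-\epsilon}3\sqrt{\epsilon mn}.
\]
\end{theorem}
\begin{proof}
Let $T$ be a set of nodes, and take the target proportional to $\kappa$ on $T$ and to $1$ elsewhere. Under $\hat G=G+\Delta$, the stationary flows out of $T$ and into $T$ are equal. Since $\Delta$ is lazy and $G$ is doubly stochastic,
\[
\kappa\sum_{i\in T,\,j\notin T}\hat G_{i,j}=\sum_{i\notin T,\,j\in T}\hat G_{i,j}\le\sum_{i\notin T,\,j\in T}G_{i,j}=\sum_{i\in T,\,j\notin T}G_{i,j}.
\]
As $\hat G\ge0$ agrees with $G$ outside $\Omega$, it follows that
\begin{equation}\label{eq:cut}
\sum_{i\in T,\,j\notin T,\,(i,j)\in\Omega}G_{i,j}\ \ge\ \epsilon\sum_{i\in T,\,j\notin T}G_{i,j}.
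\end{equation}
Apply~\eqref{eq:cut} first to singletons. It shows that $\Omega$ contains all $h$ links leaving $V_3$, and that it contains $\epsilon q+z_j$ of the links leaving $j\in V_2$, for some $z_j\ge0$.

For $i\in V_1$, let $J_i=\{j\in V_2\mid(i,j)\in\Omega\cap\supp(G)\}$, and take $T=\{i\}\cup J_i$. No link from $i$ to the outside of $T$ belongs to $\Omega$, so~\eqref{eq:cut} reads
\[
\sum_{j\in J_i}\frac{\epsilon q+z_j}q\ge\epsilon\Big(|J_i|+\frac{k-|J_i|}k\Big).
\]
Since $\epsilon q\ge k^2$, this gives $\sum_{j\in J_i}z_j\ge k(k-|J_i|)$. Each $j\in V_2$ lies in at most $k$ sets $J_i$, so summing over $i$ yields $\sum_jz_j\ge\sum_i(k-|J_i|)$. Consequently,
\[
|\Omega|\ge\sum_{i\in V_1}|J_i|+\sum_{j\in V_2}(\epsilon q+z_j)+h\ge kh+\epsilon qh+h=\epsilon m+(1-\epsilon)(k+1)h .
\]
Finally $m\le nq$, so $(k+1)h\ge\frac n3\sqrt{\epsilon q}\ge\frac13\sqrt{\epsilon mn}$.
\end{proof}

For fixed $\kappa$ and $q=h$, the excess over $\epsilon m$ in Theorem~\ref{th:lazy} is of order $n^{3/2}$. For large $n$, any set as in Theorem~\ref{th:main} must then use perturbations that increase some off-diagonal entries.

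\section{Concluding remarks}

We have determined how far the feasible support $\supp(G+I)$ of~\cite{GV} can be reduced for targets in $\T_\kappa$. A fixed set of $(1-1/\kappa)\nnz(G)+O(n)$ entries suffices for all of them. Up to $O(n)$ entries, this is optimal for the simple random walk on every connected simple graph. In the worst case, it remains optimal if the target is revealed beforehand and new links may be created.

Our results concern the number of modified entries, and not the norm of $\Delta$. We have also not optimized the constant $732$, so Theorem~\ref{th:main} improves on Theorem~\ref{th:spectral} only when $\epsilon m/n$ is large; the best constant lies between $1/3$ and $732$. Finally, the proof of Theorem~\ref{th:geom} compares weighted volumes of polytopes that may have exponentially many facets, and it does not give an efficient algorithm. We do not know whether a $\kappa$-universal set with $\epsilon m+O(n)$ elements can be found in polynomial time.

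\appendix

\section{Proof of Lemma~\ref{lem:cones}}\label{app:cones}

We count the simplices of a triangulation by their degree sequences, a device used by Postnikov for root polytopes~\cite[Section~12]{Postnikov}.

Let $W$ be the span of $(\vb_e)_{e\in E}$ and let $r=\dim W\ge1$. The two halves of each $\vb_e$ have the same sum, so $r\le2n-1$. The vectors $\ab_0$ and $\ab_e$ span $\RR\times W$, which has dimension $d=r+1\le2n$.

Let $P=\conv(\{\0\}\cup\{\vb_e\mid e\in E\})$. Triangulate, without new vertices, the facets of $P$ that do not contain $\0$, and join the resulting simplices to $\0$. This decomposes $P$ into simplices
\[
\conv\big(\{\0\}\cup\{\vb_e\mid e\in F\}\big),\qquad F\in\mathcal F,
\]
with disjoint interiors in $W$, where each $(\vb_e)_{e\in F}$ is a basis of $W$. The cone generated by $\ab_0$ and all the $\ab_e$ is the cone over $\{1\}\times P$. It is therefore the union of the $|\mathcal F|$ cones generated by $\ab_0$ and $(\ab_e)_{e\in F}$.

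It remains to bound $|\mathcal F|$. Near $\0$, each simplex coincides with the cone in $W$ generated by $(\vb_e)_{e\in F}$, so these cones also have disjoint interiors. The vector
\[
\mathbf g_F=\sum_{e\in F}\frac{\vb_e}{Q_e}=\sum_{(i,j)\in F}(\e_i;\e_j)
\]
lies in the interior of the cone of $F$. Hence the map $F\mapsto\mathbf g_F$ is injective.

The first half of $\mathbf g_F$ is a nonnegative integer vector with sum $r$. Because $(\vb_e)_{e\in F}$ spans $W$, its support is the set of rows met by $E$, which does not depend on $F$. This half is thus determined by a composition of $r$ into positive parts, and there are $2^{r-1}$ compositions of $r$. The same holds for the second half, with columns in place of rows. We conclude that $|\mathcal F|\le4^{r-1}\le16^{n-1}$. \qed

\begin{thebibliography}{99}

\bibitem{AB} H.~Avron, C.~Boutsidis: Faster subset selection for matrices and applications. SIAM J. Matrix Anal. Appl. 34 (2013).

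\bibitem{BSS} J.~Batson, D.A.~Spielman, N.~Srivastava: Twice-Ramanujan sparsifiers. SIAM J. Comput. 41 (2012).

\bibitem{BHV} J.~Berkhout, B.~Heidergott, P.~Van Dooren: Perturbation and inverse problems of stochastic matrices. SIAM J. Matrix Anal. Appl. 45 (2024).

\bibitem{BD} L.J.~Billera, P.~Diaconis: A geometric interpretation of the Metropolis--Hastings algorithm. Statist. Sci. 16 (2001).

\bibitem{BK} J.~Breen, S.~Kirkland: Stationary vectors of stochastic matrices subject to combinatorial constraints. Electron. J. Linear Algebra 28 (2015).

\bibitem{Brualdi} R.A.~Brualdi: Convex sets of non-negative matrices. Canad. J. Math. 20 (1968).

\bibitem{CDGM} S.~Cipolla, F.~Durastante, M.~Gnazzo, B.~Meini: Nearest reversible Markov chains with sparsity constraints: an optimization approach. arXiv:2602.23059 (2026).

\bibitem{GV} N.~Gillis, P.~Van Dooren: Assigning stationary distributions to sparse stochastic matrices. SIAM J. Matrix Anal. Appl. 45, 2184--2210 (2024). arXiv:2312.16011.

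\bibitem{KO} I.~Kozyrev, A.~Osinsky: Subset selection for matrices in spectral norm. arXiv:2507.20435 (2025).

\bibitem{Postnikov} A.~Postnikov: Permutohedra, associahedra, and beyond. Int. Math. Res. Not. (2009).

\bibitem{RR} V.~Reis, T.~Rothvoss: Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147 (2026).

\bibitem{XX} J.~Xie, Z.~Xu: Subset selection for matrices with fixed blocks. arXiv:1903.06350 (2019).

\end{thebibliography}

\end{document}
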